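# Random matrices closed under inversion and submatrices: the Lorentzian ensemble with loss and gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The effective Hamiltonian of a Lorentzian matrix is again Lorentzian, because this ensemble is closed under inversion and under taking submatrices. We find all ensembles of complex matrices, Hermitian or not, that are defined at every size, invariant under unitary changes of basis, and closed in this sense. No density or moment is assumed. They are the mixtures of constants, spherical ensembles, and Lorentzian cavities with loss and gain. The last family is indexed by entire functions with real zeros, and we give its distribution for any number of modes.

---

The open modes of a chaotic cavity see its Hamiltonian $\mathcal H$ only through a small block of $(E-\mathcal H)^{-1}$, the effective Hamiltonian. Abbout and Mei [1] based their study of two-mode scattering on the fact that this block is Lorentzian whenever $\mathcal H$ is. In the unitary class the Lorentzian density is proportional to $\det(\lambda^2+(\mathcal H-\mathcal E)^2)^{-N}$, and the reduction rests on two properties [2, 3]:

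- Deleting a row and the matching column leaves the center $\mathcal E$ and the width $\lambda$ unchanged.
- Inversion gives a Lorentzian matrix whose center and width do not depend on $N$.

The Lorentzian ensemble is thus a fixed point of the elimination of degrees of freedom. We ask for all such fixed points. Since cavities can absorb and amplify, we do not assume Hermiticity.

An *ensemble* will mean a random complex matrix $M=(M_{ab})_{a,b\ge0}$ whose $N\times N$ corners $M_N$ have laws invariant under unitary conjugation. It is *closed* if the $M_N$ are almost surely invertible and the laws of $M_N^{-1}$ are again those of the corners of one ensemble. By the Schur formula, this says that $M_{00}\neq0$ almost surely and that decimation, one step of Gaussian elimination, preserves the law:

$$\mathcal DM\overset{d}{=}M,\qquad (\mathcal DM)_{a-1,b-1}=M_{ab}-\frac{M_{a0}M_{0b}}{M_{00}}.\tag{1}$$

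Knight [4] characterized the scalar Cauchy law by its behavior under Möbius maps, and there are versions in a fixed higher dimension [5]. Infinite Lorentzian matrices were studied in [6]. For Hermitian matrices, decimation acts on the spectrum like the bead chain of Najnudel and Virág, who proved that it preserves the sine process [7]. That process has recently been characterized by loop equations [8] and by Gibbs equations [9]. These results concern real spectra. For complex spectra, weakly non-Hermitian limits were computed in particular models [10], and so was reflection from an absorbing cavity [11]; see [12] for a review. We know of no earlier classification of the non-Hermitian solutions of Eq. (1).

There are two natural examples. The first is the spherical ensemble $G_1G_2^{-1}$, where $G_1,G_2$ are independent complex Ginibre matrices [13]. For the second, take a Haar matrix $U\in U(m+n)$ and close $n$ of its modes with mirrors of reflection amplitudes $\rho_j>0$:

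$$S=U_{11}+U_{12}\,\rho\,(1-U_{22}\rho)^{-1}U_{21},\qquad K=i\,\frac{1+S}{1-S}.\tag{2}$$

We call $K$ a *cavity*. Put $t_j=(1-\rho_j^2)/(1+\rho_j^2)$, which is positive for loss and negative for gain. We encode the mirrors by the polynomial $\prod_j(1+t_jx)$. Limits of these polynomials are the Laguerre–Pólya functions

$$\varphi(x)=e^{\tau x-\sigma^2x^2/2}\prod_j(1+t_jx)e^{-t_jx},\qquad \tau,\sigma\in\mathbb R,\quad -1\le t_j\le1,\quad \sum_j t_j^2<\infty.\tag{3}$$

Each of them defines an ensemble $K^\varphi$, given explicitly by Eq. (4) below. The case $\varphi=1$ is the standard Lorentzian ensemble, $\varphi=e^{\tau x}$ describes uniform absorption, and $\sigma$ describes many weak mirrors with balanced loss and gain.

**Theorem.** *An ensemble is closed if and only if its law is a mixture of the laws of*

1. *nonzero multiples of the identity;*
2. *the spherical ensembles $\mathcal E+\lambda G_1G_2^{-1}$, with $\mathcal E\in\mathbb C$ and $\lambda>0$;*
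3. *the ensembles $e^{i\alpha}(\mathcal E+\lambda K^\varphi)$, with $\alpha,\mathcal E\in\mathbb R$, $\lambda>0$ and $\varphi$ as in Eq. (3).*

Sections I and II compute the cavities and all their limits. Sections III to VI show that every closed ensemble comes from them. The central step is an identity for two modes, which forces eliminated modes to have the same statistics as open ones. Deriving rigidity from the vanishing mean of a logarithmic increment is an idea familiar from Kotani theory [14].

Gaussian vectors are standard complex unless stated otherwise, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. We use three facts about a Gaussian vector $g$, possibly of infinite dimension.

- **(G1)** A nonzero polynomial $p(g)$ of degree $d$ satisfies $\mathbb P(|p|^2\le\varepsilon^2\mathbb E|p|^2)\le C_d\,\varepsilon^{1/d}$ [15].
- **(G2)** If $q\not\equiv0$ is a nonnegative constant plus a nonnegative quadratic form, then $\mathbb E|\log(q/\mathbb Eq)|\le C$. Indeed, $q/\mathbb Eq$ is a convex combination of $1$ and standard exponential variables, and $\log^-$ is convex.
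- **(G3)** Let $L_1,L_2$ be Hilbert–Schmidt, with $\operatorname{rank}L_2\ge2$. If $L_1g\in\mathbb C L_2g$ with positive probability, then $L_1\in\mathbb CL_2$. Indeed, (G1) gives $L_1x\wedge L_2x=0$ for every $x$.

## I. Distribution of the scattering matrix

Fix $m$ and $\varphi$. Take independent Gaussian vectors $g_j\in\mathbb C^m$ and an independent GUE matrix $W$ with entries of variance one. Set

$$\Gamma=\tau+\sigma W+\sum_jt_j(g_jg_j^*-1),\qquad \Sigma(x)=\sigma^2+\sum_j\frac{t_j^2}{1+t_jx}\,g_jg_j^*.$$

Define a law on pairs of positive matrices by

$$\langle f\rangle\propto\mathbb E\int_{Y_\pm>0}f(Y_+,Y_-)\,e^{-\operatorname{tr}(Y_++Y_-)}\,w\;dY_+,\qquad Y_-=Y_++\Gamma,\tag{4}$$

where, with $\Delta$ the Vandermonde determinant,

$$w=\int_{[-1,1]^m}\Delta(x)^2\prod_{a=1}^m\varphi(x_a)\det\!\big[(1-x_a)Y_++(1+x_a)Y_-+(1-x_a^2)\Sigma(x_a)\big]\,dx .$$

Let $S^\varphi_m=V_1Y_+^{1/2}Y_-^{-1/2}V_2$, with independent Haar matrices $V_1,V_2$. Define $K_m^\varphi$ from it as in Eq. (2).

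**Proposition 1.** *The matrix $S$ of Eq. (2) has the law of $S_m^\varphi$, with $\varphi(x)=\prod_j(1+t_jx)$.*

*Proof.* The law of $S$ is *bi-invariant*, that is, unchanged by left and right unitary multiplication. It remains to find its singular values.

On the space of outgoing and incoming amplitudes, let $J=1\oplus(-1)$. The form $J$ vanishes on the graph $\mathcal G$ of $U$. Let $\mathcal Y$ be the subspace where the $n$ mirror conditions hold, and let $T=\operatorname{diag}(t_j)$. The compression of $J$ to $\mathcal Y$ is $\hat T=1_m\oplus(-1_m)\oplus T$. Its compression to $\mathcal Y^\perp$ is $-T$, and the block joining the last two spaces of dimension $n$ is $\sqrt{1-T^2}$.

If the $m$ columns of $Z=(Z_+;Z_-;Z_0)$ span $\mathcal G\cap\mathcal Y$, then $S=Z_+Z_-^{-1}$. With $L:\mathcal G\to\mathcal Y^\perp$ the orthogonal projection,

$$f(\mathcal G\cap\mathcal Y)\propto\det(LL^*)^m\int_{\mathcal G^m}f(\operatorname{span}Z)\,\delta(LZ)\,e^{-\operatorname{tr}Z^*Z}\,dZ .$$

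Average over $U$. By invariance, a Gaussian frame in $\mathcal G$ has law $\delta(Z^*JZ)\,dZ$ times a function of $Z^*Z$. Given $Z$, the rest of $\mathcal G$ is the graph of a Haar matrix $V\in U(n)$ in the orthogonal complement of $\operatorname{span}(Z,JZ)$.

We average the determinant with the formula of Fyodorov and Khoruzhenko [16]. After a change of variable it reads, for $n\times n$ matrices $C_1,C_2$,

$$\mathbb E|\det(C_1+C_2V)|^{2m}=c_{m,n}\int_{[-1,1]^m}\Delta(x)^2\prod_a\det[(1-x_a)C_1C_1^*+(1+x_a)C_2C_2^*]\,dx .$$

Take $Z^*Z=1$, $LZ=0$ and $b=\sqrt{1-T^2}\,Z_0$. Projecting $\mathcal Y^\perp$ on the complement of $\operatorname{span}(Z,JZ)$ shows that the matrix in brackets is a constant times $1-bb^*+x_aT$. Since $Z^*\hat TZ=0$,

$$\det(1-bb^*+xT)=\varphi(x)\det Z^*\Big(1-x\hat T-\frac{1-\hat T^2}{1+x\hat T}\Big)Z=\varphi(x)\det Z^*\frac{(1-x^2)\hat T^2}{1+x\hat T}Z .$$

Under $Z\mapsto Zg$, these determinants and the delta functions change by powers of $|\det g|$. We may therefore replace the function of $Z^*Z$ by $e^{-\operatorname{tr}Z^*Z}$ without changing the normalized law of the span. The rows of $Z_0$ become the $g_j^*$. The map $Z_\pm\mapsto Y_\pm=Z_\pm^*Z_\pm$ sends Lebesgue measure to a multiple of Lebesgue measure on the positive cone. This gives Eq. (4). ∎

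## II. The distribution at an arbitrary number of mirrors

Taking a corner of $K$ amounts to closing the remaining modes with perfect mirrors:

$$S\mapsto S_{11}+S_{12}(1-S_{22})^{-1}S_{21}.\tag{5}$$

This map sends Haar matrices to Haar matrices. So for fixed mirrors, the cavities with $m=1,2,\dots$ are the corners of one ensemble.

**Proposition 2.** *Every sequence of cavity ensembles has a subsequence converging in law to some $K^\varphi$, to a spherical ensemble, or to $\pm i$. Every $K^\varphi$ is such a limit.*

Let $x_0\in(-1,1)$ be the zero of the decreasing function

$$F(x)=\frac1{1+x}-\frac1{1-x}+\sum_j\frac{t_j}{1+t_jx}.$$

Along a subsequence, $x_0\to x_*$, and $\sum t_j^2$ either stays bounded or tends to infinity. The proof has three cases.

### Weak case: $|x_*|<1$ and $\sum t_j^2$ bounded

The equation $F(x_0)=0$ shows that $\sum t_j$ is bounded. Order the $t_j$ by decreasing modulus. We may assume that each $t_j$ converges, as do $\sum t_j$ and $\sum t_j^2$. The polynomials then converge to a function of the form (3).

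The small $t_j$ contribute $\sigma W$ to $\Gamma$ by the central limit theorem, and $\sigma^2$ to $\Sigma(x)$ by the law of large numbers. All moments of $\Gamma$ and $\Sigma(0)$ stay bounded, and $(1-x^2)\Sigma(x)\le2\Sigma(0)$. Hence Eq. (4) passes to the limit. A bi-invariant matrix has $\det(1-S)\ne0$ almost surely, so $K$ converges as well.

Every $\varphi$ is reached by approximating finitely many of its $t_j$ and adding many small ones.

### Strong case: $|x_*|<1$ and $\sum t_j^2\to\infty$

Tilt the Gaussian law by $e^{-x_0\operatorname{tr}\Gamma}$ and rescale the $g_j$. Then $\Gamma=\sum\hat t_jg_jg_j^*$ with $\hat t_j=t_j/(1+x_0t_j)$. The $\hat t_j$ and their sum are bounded, while $v^2=\sum\hat t_j^2\to\infty$.

The characteristic function of $\Gamma/v$ at $\Lambda$ tends to a Gaussian one. Its modulus is at most $\prod_j(1+\hat t_j^2\|\Lambda\|^2/v^2)^{-1/2}$, which is eventually bounded by $C_p(1+\|\Lambda\|)^{-p}$ for each $p$. So the density of $\Gamma/v$ converges uniformly to the GUE density. Without the factor $w$, the law (4) therefore tends to

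$$\text{const}\cdot e^{-(1+x_*)\operatorname{tr}Y_+-(1-x_*)\operatorname{tr}Y_-}\,dY_+\,dY_-,\tag{6}$$

with bounded moments.

We check that $w$, suitably normalized, tends in mean to a positive constant under this unweighted law. Split the mirrors into two groups, each carrying about half of $v^2$. Integrate over one group with the same density bound. This shows that the contribution of the other group to $\Sigma(x_0)/v^2$ still obeys the law of large numbers in every $L^p$. Hence $\Sigma(x_0)/v^2\to1$ in every $L^p$. Moreover, $(1-x^2)\Sigma(x)\le4\Sigma(x_0)$, and $\Sigma(x)=(1+O(|x-x_0|))\Sigma(x_0)$ near $x_0$, in the sense of quadratic forms.

Finally, $(\log\varphi)'(x_0)=O(1)$. Also $(\log\varphi)''\le-cv^2$ on $(-1,1)$, and $(\log\varphi)''\ge-Cv^2$ near $x_0$. The normalized measure $\Delta(x)^2\prod\varphi(x_a)\,dx$ thus concentrates at $x_*$, which proves the claim about $w$.

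By Eq. (6), $S\to\kappa G_1G_2^{-1}$ with $\kappa^2=(1-x_*)/(1+x_*)$. So $K\to i(G_2+\kappa G_1)(G_2-\kappa G_1)^{-1}$. Gaussian regression of the first factor on $G_2-\kappa G_1$ shows that this is spherical.

### Boundary case: $|x_*|=1$

By the symmetry $S\mapsto S^{-1}$, assume $x_*=1$. Take $m=1$. In Eq. (4), the variables $Y_+,Y_-,|g_j|^2$ are independent exponentials, conditioned on $Y_+-Y_-+\sum t_j|g_j|^2=0$ and weighted by a linear form with nonnegative coefficients. Weighting an exponential variable by itself gives the sum of two. So this law is a mixture of unweighted laws in which one coefficient of the list $1,-1,t_1,\dots,t_n$ is repeated.

For such a list, let $x_1$ be the zero of the corresponding $F$. For $x<x_0$ that function is at least $(1-x_0)^{-1}-2(1-x)^{-1}$. Hence $L=(1-x_1)^{-1}\to\infty$, uniformly in the repeated coefficient.

After tilting by $x_1$, a variable $y$ with coefficient $-1$ has conditional density proportional to $e^{-y/L}f(y)$ on $y>0$. Here $f$ is the density of the rest of the sum, which is log-concave with mean $L$. Such a density satisfies $f(L)\ge\max f/e$ [17]. Thus $f(y)\le ef(y')$ for $y\le y'\le L$, and $y\to\infty$ in probability.

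If $z$ has coefficient $+1$, then $\min(y,z)$ remains exponential with mean $1/2$, because before conditioning it is independent of $z-y$. So $Y_+$ is tight, $S\to0$ and $K_{00}\to i$. Unitary invariance and polarization give $K\to i$. This proves Proposition 2. ∎

### The listed ensembles are closed

The $K^\varphi$ and the standard spherical law are ensembles, being limits of ensembles. For real $E$, a corner of $(K-E)^{-1}$ corresponds to Eq. (5) with $1$ replaced by the phase $(E-i)/(E+i)$. For a bi-invariant $S$, this phase does not affect the law. So the third family is closed.

Regression shows that the inverse of a spherical matrix with parameters $(\mathcal E,\lambda)$ is spherical with parameters $(\bar{\mathcal E},\lambda)/(|\mathcal E|^2+\lambda^2)$. So the second family is closed too. Constants and mixtures are immediate from Eq. (1).

## III. Open and eliminated modes

From now on $M$ is closed. Decimation fixes scalar matrices and preserves the law, so the event that $M$ is scalar is invariant. We condition on its complement.

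The *pivot* of a matrix $A$ at the index $0$ is defined, with $h=A_{00}$ and $a,b\neq0$, by

$$A'_{00}=-\frac1h,\qquad A'_{0b}=\frac{A_{0b}}h,\qquad A'_{a0}=\frac{A_{a0}}h,\qquad A'_{ab}=A_{ab}-\frac{A_{a0}A_{0b}}h .$$

Pivoting on all indices of a block gives

$$\begin{pmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{pmatrix}\mapsto\begin{pmatrix}-A_{11}^{-1}&A_{11}^{-1}A_{12}\\A_{21}A_{11}^{-1}&A_{22}-A_{21}A_{11}^{-1}A_{12}\end{pmatrix}.\tag{7}$$

Pivot $M$ on $0,\dots,n-1$ and lower all indices by $n$. By Eq. (1), the resulting laws are consistent in $n$. They define a matrix $A$ indexed by $\mathbb Z$. We call the modes $a\ge0$ *open* (sign $+$) and the modes $a<0$ *eliminated* (sign $-$). We identify the open block with $M$. The law of $A$ is invariant under:

- **(P1)** unitary conjugation of finitely many modes of the same sign;
- **(P2)** the pivot at $0$, followed by lowering all indices by one.

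The adjoint $A^*$ has the same properties. So does the reflection $(A_{-1-a,-1-b})$, since pivoting twice only changes the sign of a mode. In each case the open block is closed and almost surely not scalar.

The next lemma is a version, for two kinds of modes, of the theorem of Pickrell and of Olshanski and Vershik [18]. We follow the method of the latter. Colons denote subtraction of the Gaussian mean.

**Lemma 1.** *A law satisfying (P1) is a mixture of laws of the form*

$$A_{ab}=\gamma_a\delta_{ab}+{:}g_a^*Xg_b{:}+W_{ab}.\tag{8}$$

*Here $X$ is a Hilbert–Schmidt operator on a Hilbert space $\mathcal H_+\oplus\mathcal H_-$, and the $g_a$ are independent Gaussian vectors on the summand given by the sign of $a$. The matrix $W$ is centered Gaussian, independent of the $g_a$, and independent across unordered pairs $\{a,b\}$. The numbers $\gamma_a=\gamma_\pm$ and $\mathbb E|W_{ab}|^2=s_{\pm\pm}$ depend only on the signs.*

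*Proof.* Let $X_n$ be the block of $A$ on $[-n,n)$, divided by $n$. By (P1), a fixed block of $A$ has the law of the compression of $nX_n$ to two independent Haar frames. A Gaussian frame is a Haar frame times an independent matrix $\sqrt n(1+o(1))$. Hence $(g_a^*X_ng_b)$ converges in law to $A$. By (G1), $\|X_n\|_2$ and the traces of the two diagonal blocks of $X_n$ are tight.

It remains to show that for deterministic $X_n$ with these quantities bounded, a subsequence of the laws converges to one of the form (8). The mixing measures are then tight, and any limit of them represents $A$.

Diagonalize the two diagonal blocks of $X_n^*X_n+X_nX_n^*$, in decreasing order. Truncating $X_n$ to the first $k$ vectors of each basis changes it by $O(k^{-1/2})$ in operator norm. So along a subsequence $X_n=X+N_n$, where $\|N_n\|\to0$ and $\|N_n\|_2$ is bounded. We may assume that all means and covariances converge.

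Joint cumulants of quadratic forms are traces of products of the operators. Those containing $N_n$ tend to zero, except the covariances of $N_n$ with itself. Thus $N_n$ contributes the matrix $W$. ∎

We write $\omega$ for the random parameters in Eq. (8), and $P=X_{++}$. Lemmas 2 and 3 hold for *any* representation of the law of $A$ as such a mixture.

**Lemma 2.** *Almost surely, $s_{++}>0$ or $P$ has infinite rank.*

*Proof.* Suppose that $s_{++}=0$ and $\operatorname{rank}P=r$, with $1\le r<\infty$, on an event of probability $p>0$. There $M_{ab}=\gamma\delta_{ab}+u_a^*v_b$, with nondegenerate Gaussian $u_a,v_a\in\mathbb C^r$. Invertibility of $M_{r+1}$ gives $\gamma\ne0$.

The off-diagonal entries of $\mathcal D^nM$ are $u_a^*Z_n^{-1}v_b$ for $a,b\ge n$, where $Z_n=1+\gamma^{-1}\sum_{k<n}v_ku_k^*$. The component of $\det Z_n$ in the Wiener chaos of order $2r$ is a sum of $\binom nr$ orthogonal terms of equal nonzero norm. By (G1), $|\det Z_n|\to\infty$ in probability.

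On our event, a fixed $r\times r$ minor of $\mathcal D^nM$ with disjoint row and column sets is therefore nonzero and tends to zero. By Eq. (1), the same minor of $M$ has modulus in $(0,\varepsilon)$ with probability at least $p$, for every $\varepsilon>0$. This is impossible. ∎

## IV. The two-mode identity

**Lemma 3.** *Almost surely, there is $c_1>0$ such that $X_{+-}X_{+-}^*=c_1PP^*$ and $s_{+-}=c_1s_{++}$.*

*Proof.* Consider the Gram matrix of the columns,

$$B_{ab}=\lim_n\frac1n\sum_{k=1}^n\overline{A_{ka}}A_{kb}=\xi_a^*\xi_b+s_a\delta_{ab}.$$

Here $(\xi_a,s_a)$ is $(Pg_a,s_{++})$ for an open mode and $(X_{+-}g_a,s_{+-})$ for an eliminated one. Put $D_{a,b}=B_{aa}B_{bb}-|B_{ab}|^2$.

The pivot divides column $0$ by $h$ and subtracts multiples of it from the other columns. Hence $D'_{0,a}=D_{0,a}/|h|^2$. Lemma 2 gives $D_{0,1}>0$, so $D_{-1,0}>0$ and $D_{-2,-1}>0$ by (P2). The ratio $D_{0,1}/D_{-1,0}$ is unchanged by the pivot. Therefore

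$$L_1=\log\frac{D_{0,1}}{D_{-1,0}}\quad\text{and}\quad L_2=\log\frac{D_{-1,0}}{D_{-2,-1}}\quad\text{have the same law.}\tag{9}$$

Apply (G2) first in $g_a$ and then in $g_b$. This shows that $\log D_{a,b}$ differs from its mean given $\omega$ by a variable whose conditional $L^1$ norm is universally bounded.

Let $\Pi_a=\xi_a\xi_a^*/B_{aa}$. Then

$$\log D_{a,b}=\log B_{aa}+\log B_{bb}-\sum_{k\ge1}\frac{(\operatorname{tr}\Pi_a\Pi_b)^k}{k}.$$

The modes are independent given $\omega$, so

$$\mathbb E[L_2-L_1\mid\omega]=\sum_{k\ge1}\frac1k\,\Big\|\mathbb E[\Pi_0^{\otimes k}\mid\omega]-\mathbb E[\Pi_{-1}^{\otimes k}\mid\omega]\Big\|_2^2\ \ge0.\tag{10}$$

In particular, $(L_2-L_1)^-$ is integrable. Clip $L_1$ and $L_2$ to $[-R,R]$. By Eq. (9), the clipped difference has mean zero. Its positive and negative parts increase with $R$, so $\mathbb E(L_2-L_1)=0$. Thus every term of Eq. (10) vanishes. The bounded variables $\Pi_0$ and $\Pi_{-1}$ consequently have the same law given $\omega$.

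Let $C_\pm$ be the covariances of $\xi_0$ and $\xi_{-1}$. They have the same kernel. For $e,f$ outside it, the conditional mean of $\log(e^*\Pi_ae/f^*\Pi_af)$ is $\log(e^*C_\pm e/f^*C_\pm f)$. So $C_-=c_1C_+$. If $C_+\ne0$, the laws of $s_a/|\xi_a|^2=1/\operatorname{tr}\Pi_a-1$ agree, which gives $s_{+-}=c_1s_{++}$. If $C_+=0$, take $c_1=s_{+-}/s_{++}$. ∎

Applied to the adjoint and to its reflection, the lemma gives $c_2,c_3>0$ with

$$X_{-+}^*X_{-+}=c_2P^*P,\quad s_{-+}=c_2s_{++},\qquad X_{+-}^*X_{+-}=c_3X_{--}^*X_{--},\quad s_{+-}=c_3s_{--}.\tag{11}$$

**The matrix $W$ vanishes.** Let $B_n$ be the block of $B$ on $[0,n)$. After $n$ pivots it becomes $(M_n^*)^{-1}B_nM_n^{-1}$. The least eigenvalue of this matrix is at most $\operatorname{tr}B_n/\|M_n\|_2^2$, which is $O(1/n)$ by the law of large numbers. By (P2), this matrix has the law of an eliminated block of $B$, whose eigenvalues are at least $s_{+-}$. So $s_{+-}=0$, and then $W=0$. By Lemma 2, $P$ has infinite rank.

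**All four blocks of $X$ are copies of $P$.** Let $\mathcal U$ and $\mathcal V$ be the closures of the ranges of $P$ and $P^*$, with orthogonal projections $\Pi_{\mathcal U}$ and $\Pi_{\mathcal V}$. By Lemma 3 and Eq. (11), there are isometries $I_1:\mathcal V\to\mathcal H_-$ and $I_2,I_3:\mathcal U\to\mathcal H_-$, and $q>0$, such that

$$X_{+-}=\sqrt{c_1}\,PI_1^*,\qquad X_{-+}=\sqrt{c_2}\,I_2P,\qquad X_{--}=q\,I_3PI_1^* .$$

Put $c=\sqrt{c_1c_2}$, $\xi=Pg_0$ and $r=P^*g_0$. Delete the index $0$ from $A'$. After relabeling, the result has the law of $A$. Given $\omega$ and $g_0$, it has the form (8), with

$$P'=P-\frac{\xi r^*}{h},\qquad X'_{+-}=\sqrt{c_1}\,P'I_1^*,\qquad X'_{--}=\Big(qI_3P-\frac{c\,I_2\xi r^*}{h}\Big)I_1^* .$$

Equation (11) holds for these parameters too. The constant $c_3$ is the same, since $P$ has infinite rank and the change has finite rank. Expanding the identity gives

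$$zr^*+rz^*=(c^2-q^2)\frac{|\xi|^2}{|h|^2}\,rr^*,\qquad z=\frac{P^*QPg_0}h,\qquad Q=qc\,I_3^*I_2-q^2 .$$

Hence $z\in\mathbb Cr$. By (G3), $QP=\mu\Pi_{\mathcal U}$ for some $\mu$. The left side is compact and $\dim\mathcal U=\infty$, so $\mu=0$ and $Q=0$. Then $z=0$, $q=c$ and $I_3=I_2$.

We have shown that

$$A_{ab}=\gamma_a\delta_{ab}+{:}u_a^*Pv_b{:},\qquad (u_a,v_a)=\begin{cases}(\Pi_{\mathcal U}g_a,\ \Pi_{\mathcal V}g_a),&a\ge0,\\ (\sqrt{c_2}\,I_2^*g_a,\ \sqrt{c_1}\,I_1^*g_a),&a<0.\end{cases}\tag{12}$$

Up to scale and a diagonal shift, the two kinds of modes differ only in the correlations $\Xi_\pm=\mathbb E[v_au_a^*\mid\omega]$, which map $\mathcal U$ to $\mathcal V$. For indices other than $0$, the matrix $A'$ has the form (12) with the same $u_a,v_a$, with $P'$ in place of $P$, and with

$$\gamma'_\pm=\gamma_\pm-r^*\Xi_\pm\xi/h.\tag{13}$$

## V. Correlation between rows and columns

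**Lemma 4.** *Almost surely, $\Xi_-=\kappa\,\Xi_+$ for some $\kappa$ with $|\kappa|=c$.*

Write $\xi_a=Pv_a$ and $r_a=P^*u_a$. For $\eta>0$, put

$$R=(1+\eta^2PP^*)^{-1}\ \text{ on }\mathcal U,\qquad \ell_\eta=\eta^{-1}\operatorname{tr}(1-R).$$

We first note which quantities are functions of $A$ alone, so that (P2) applies to them. Let $y\in\mathcal U$ depend on $\omega$ and finitely many modes. The law of large numbers gives

$$\xi_a^*y=\operatorname*{av}_{k>0}\,\overline{A_{ka}}\,u_k^*y,\qquad u_a^*PP^*y=\operatorname*{av}_{k>0}A_{ak}\,\xi_k^*y,\qquad r_a^*\Xi_\pm y=\operatorname*{av}_{\pm k>0}A_{ak}\,u_k^*y,$$

where $\operatorname{av}$ is the limiting average. Start from $u_k^*\xi_b=A_{kb}$ and approximate $R$ by polynomials in $PP^*$. This shows that $\xi_a^*R\xi_b$, $r_a^*\Xi_\pm R\xi_b$ and $\ell_\eta$ are functions of $A$. Evaluated on $A'$, the same formulas give the corresponding expressions in $P'$, with the same $\Xi_\pm$ and with $\xi_0$ replaced by $\xi'=\xi/h$.

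The two matrices

$$N^\pm_{ab}=\operatorname*{av}_{\pm k>0}A_{ak}A_{kb}=r_a^*\Xi_\pm\xi_b$$

undergo the same invertible row and column operations under (P1) and (P2). Likewise, $c_2$ is the ratio of the Gram matrices of the columns taken over eliminated and over open rows, and $c_1$ is the corresponding ratio for the rows. The $\xi_b$, and the $r_a$, of either sign span dense subspaces of $\mathcal U$ and $\mathcal V$. Hence $c_1$, $c_2$ and the event $\mathcal B$ that the lemma fails are invariant functions of $A$.

Suppose that $\mathbb P(\mathcal B)>0$, and condition on $\mathcal B$. All limits and orders of magnitude in this section are in probability.

### Failure forces $\ell_\eta\to0$

Let $\Xi$ be either of $\Xi_\pm$, and let $\eta\to\infty$. The operators $\eta P^*R$ tend strongly to zero. A Gaussian variance computation and (G2) give, for $a\ne b$,

$$r_b^*\Xi R\xi_a=o(1/\eta),\qquad (\xi_a^*R\xi_a)^{-1}=O(\eta/\ell_\eta).\tag{14}$$

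By (P2), the same holds for $A'$. Also $\ell'_\eta/\ell_\eta\to1$, since $\eta\ell_\eta\to\infty$ and a rank-one change alters it by at most one. So the vector $\psi=R'\xi'/(\xi'^*R'\xi')$ satisfies

$$\ell_\eta\Big(r_b^*-\frac{A_{b0}}h\,r^*\Big)\Xi\psi\to0,\qquad b=1,2.\tag{15}$$

We now compute $\psi$ in terms of $P$. It minimizes $|y|^2+\eta^2|P'^*y|^2$ subject to $\xi'^*y=1$, and the minimum is $(\xi'^*R'\xi')^{-1}$. Under this constraint, $P'^*y=P^*y-r$. Completing the square gives

$$\psi=(1-R)u_0+\nu R\xi,\qquad |\nu|^2\,\xi^*R\xi\le(\xi'^*R'\xi')^{-1}.$$

By Eq. (14), $\nu=O(\eta/\ell_\eta)$ and $\ell_\eta\,\nu\,r_b^*\Xi R\xi\to0$. Also $r_b^*\Xi(1-R)u_0\to r_b^*\Xi u_0$, since $R\to0$ strongly. Eliminating $r^*\Xi\psi$ between the two equations (15), we obtain

$$\min(\ell_\eta,1)\,\big[A_{20}\,u_1^*P\Xi u_0-A_{10}\,u_2^*P\Xi u_0\big]\to0 .$$

The bracket does not depend on $\eta$. By (G3), given $\omega$ it is almost surely nonzero, unless $\Xi u_0=\mu v_0$ for a constant $\mu$. The argument for the reflected matrix gives the same alternative with $\Xi u_{-1}=\mu'v_{-1}$. Reflection replaces $\ell_\eta$ by $c\,\ell_{c\eta}$, which is comparable to it.

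On $\mathcal B$, at least one of $\Xi_\pm$ is nonzero; call it $\Xi$. If both relations held for it, computing covariances would give

$$\Xi_+=\Xi/\mu,\qquad \Xi_-=c_2\,\Xi/\mu',\qquad c_2|\mu|^2=c_1|\mu'|^2 .$$

This is the conclusion of the lemma, which fails on $\mathcal B$. Hence $\ell_\eta\to0$.

### The case $\ell_\eta\to0$

Choose $\eta=\eta_n$ with $\eta/n\to\infty$ so slowly that $\eta\ell_\eta/n\to0$. Split $P=P_1+P_2$, where $P_1$ carries the singular values above $1/\eta$. Then

$$\operatorname{rank}P_1=o(n),\qquad\|P_2\|=o(1/n),\qquad\|P_2\|_2^2=o(1/n).$$

Let $G,\mathsf U,\mathsf V$ have columns $g_a,u_a,v_a$ for $0\le a<n$. The Hanson–Wright inequality [19] and a net argument give $\|{:}G^*LG{:}\|=O(\sqrt n\|L\|_2+n\|L\|)$. Consequently, in operator norm and for a scalar $\gamma$ depending on $n$ and $\omega$,

$$M_n=\gamma+\mathsf U^*P_1\mathsf V+o(1),\qquad \|P_2\mathsf V\|+\|P_2^*\mathsf U\|=o(n^{-1/2}).\tag{16}$$

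On the sum of the ranges of $P_1$ and $P_1^*$, which has dimension $o(n)$, the compression of $GG^*/n$ is $1+o(1)$ in norm.

Fix $a,b$. Let $x=M_n^{-1}e_b$ and $y=(M_n^*)^{-1}e_a$. A tilde will denote quantities after $n$ pivots. By Eq. (7), $\tilde\xi_b=P\mathsf Vx$ and $\tilde r_a=P^*\mathsf Uy$. By (P1) and (P2), their norms are positive with laws independent of $n$, and

$$\frac{|x|^2}n=c_2|\tilde\xi_b|^2+o(1),\qquad\frac{|y|^2}n=c_1|\tilde r_a|^2+o(1),\qquad\frac{y^*x}n=\tilde N^-_{ab}+o(1).$$

Equation (16) gives

$$\gamma x=-\mathsf U^*P_1\mathsf Vx+o(\sqrt n),\qquad\bar\gamma y=-\mathsf V^*P_1^*\mathsf Uy+o(\sqrt n),$$

where $P_1\mathsf Vx=\tilde\xi_b+o(1)$ and $P_1^*\mathsf Uy=\tilde r_a+o(1)$. Taking norms yields $c_2|\gamma|^2\to1$ and $c_1|\gamma|^2\to1$. Taking the inner product yields $\gamma^2\tilde N^-_{ab}-\tilde N^+_{ab}\to0$.

The joint law of $c$ and finitely many $\tilde N^\pm_{ab}$ does not depend on $n$. So on each finite set of eliminated modes, almost surely $N^-=\kappa N^+$ for some $\kappa$ with $|\kappa|=c$. By compactness of the circle, one $\kappa$ serves for all of them. Then $\Xi_-=\kappa\Xi_+$, contradicting $\mathcal B$. This proves Lemma 4. ∎

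## VI. The $N\times N$ scattering matrix

### Rotation of one mode

Set $\kappa=c$ when $\Xi_\pm=0$, and put $d=\gamma_--\kappa\gamma_+$. The $\gamma_\pm$ are limiting averages of diagonal entries. By Eq. (13), $d$ is invariant under (P1) and (P2), as are $c_1,c_2,\kappa$. We condition on these four numbers.

By Lemma 4, $(u_{-1},v_{-1})$ has the conditional law of $(\bar\kappa_2u_0,\kappa_1v_0)$, where $\kappa_1=\sqrt{c_1}$ and $\kappa_2=\kappa/\kappa_1$. With (P2), this shows that the following operation preserves the law of $M$: pivot at $0$, subtract $d$ from the entry $(0,0)$, and divide column $0$ by $\kappa_1$ and row $0$ by $\kappa_2$.

This operation multiplies $|M_{01}/M_{10}|$ by $|\kappa_1/\kappa_2|$, which must therefore equal one. Conjugating mode $0$ by a phase, we may take $\kappa_1=\kappa_2$. On the graph $\{(x,M_Nx)\}$, the operation then acts only on the two coordinates of mode $0$, by an element of $SL_2(\mathbb C)$. On $M_{00}$ it acts by

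$$z\mapsto-(1/z+d)/\kappa .$$

The law of $M_{00}$ has no atoms, by (G1). A parabolic or loxodromic map preserves no such law, so this map is elliptic. Let $z_1\ne z_2$ be its fixed points. It preserves $|z-z_1|/|z-z_2|$ and sends $0$ to $\infty$, so $|z_1|=|z_2|$. We can therefore write, with $\alpha,\mathcal E$ real and $\lambda>0$,

$$z_{1,2}=e^{i\alpha}(\mathcal E\pm i\lambda),\qquad M=e^{i\alpha}(\mathcal E+\lambda K),\qquad S_N=\frac{K_N-i}{K_N+i}.$$

Since $P$ has infinite rank, $\det(M_N-z_{1,2})$ are nonzero Gaussian polynomials. So $S_N$ is almost surely defined and invertible.

In these variables the operation is $S_N\mapsto\Phi S_N\Phi$, with $\Phi=\operatorname{diag}(e^{i\theta},1,\dots,1)$ and $\theta\notin\pi\mathbb Z$. The unitaries $V$ with $VS_N\overset d=S_N$ form a closed subgroup of $U(N)$. By conjugation invariance it is normal and contains $\Phi^2$, which is not central for $N\ge2$. So it contains $SU(N)$. Thus $S_N$ is invariant under $SU(N)$ on both sides.

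### The phase of the determinant

Let $\rho_N$ be the diagonal matrix of singular values of $S_N$, and let $\Theta_N=\arg\det S_N$. Condition on $(\rho_L,\Theta_L)$ for all $L\ge N\ge2$. These data are unchanged by $SU(N)$ acting on either side. So $S_N$ has the law of $V_1\rho_NV_2$, where the last row $u^*$ of $V_1$ and the last column $v$ of $V_2$ are independent uniform unit vectors.

By Eq. (5), $\rho_{N-1}$ is a function of $(\rho_N,u,v)$, and

$$\Theta_{N-1}=\Theta_N+\pi-\delta_N,\qquad\delta_N=\arg[(1-a)(1-b)],\qquad a=u^*\rho_Nv,\quad b=u^*\rho_N^{-1}v .$$

Complex conjugation of $(u,v)$ preserves $\rho_{N-1}$ and reverses $\delta_N$. The signs of the $\delta_N$ are therefore conditionally independent and fair. For $|f|\le1$, an integer $k\ne0$ and any $L>m$, this gives

$$\big|\mathbb E\,e^{ik\Theta_m}f(\rho_m)\big|\le\mathbb E\prod_{N=m+1}^L|\cos k\delta_N|.\tag{17}$$

Multiplying $v$ by a phase multiplies $a$ and $b$ by that phase. The average of $\sin^2k\delta_N$ over the phase is at least $c_k\min(1,|a+b|^2)$, for a constant $c_k>0$. Near $a=b=0$, this follows from the first Fourier coefficient of $\delta_N$, which has modulus $|a+b|/2$. Elsewhere, including at infinity, it follows by compactness after normalizing the two factors. Indeed, a nonconstant polynomial cannot have constant argument on an arc of the unit circle.

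Since $\rho_N+\rho_N^{-1}\ge2$, we have $|a+b|^2\ge1/N$ with probability bounded below. Hence $\mathbb E[\,|\cos k\delta_N|\mid\rho_N]\le1-c_k'/N$. Conditioning successively from $N=m+1$ upwards shows that the right side of Eq. (17) tends to zero. So $\Theta_m$ is uniform and independent of $\rho_m$. Every $S_m$ is bi-invariant.

### End of the proof

Take an independent Haar matrix $U\in U(m+N)$, and use $S_N$ in place of $\rho$ in Eq. (2). By Haar invariance, the result is a mixture of cavities with mirrors $\rho_N$.

Let $C$ be the diagonal matrix of singular values of $U_{11}$. Use the cosine–sine decomposition of $U$, the bi-invariance of $S_N$, and Eq. (5). They show that, up to unitary factors independent of $S_m$, the result also has the law of

$$-C+\sqrt{1-C^2}\;S_m(1-CS_m)^{-1}\sqrt{1-C^2}.$$

Since $C\to0$ as $N\to\infty$, the law of $K$ is a limit of mixtures of cavity ensembles. By Proposition 2, the closure of the set of cavity laws is compact. So the law of $K$ is a mixture of elements of that closure, namely the $K^\varphi$, spherical ensembles and $\pm i$. Undoing the conditioning proves the theorem. ∎

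If $M$ is Hermitian, then $\kappa$ and $d$ are real and $S_N$ is unitary, hence Haar distributed. In that case only real constants and Lorentzian ensembles appear in the mixture.

## VII. Effective Hamiltonians of large matrices

The list contains all limits of effective Hamiltonians in the following sense. Nothing is assumed about the density of states.

**Corollary 1.** *Let $\mathcal H^{(k)}$ be random complex matrices invariant under unitary conjugation. Let $E_k,a_k\in\mathbb C$ with $a_k\neq0$, and suppose that all corners of $E_k-\mathcal H^{(k)}$ are almost surely invertible. Choose the corner size $n_k$ independently and uniformly in an interval whose length and lower end tend to infinity. Suppose that the $m\times m$ corner of $a_k(E_k-\mathcal H^{(k)}_{n_k})^{-1}$ converges in law to a matrix whose first entry is almost surely nonzero. Then the limit is a corner of one of the mixtures in the theorem.*

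*Proof.* By polarization, every entry is a linear combination of four variables with the law of the first entry. So all corners are tight, and a subsequence converges to an ensemble $M$. In law, decimating the resolvent lowers $n_k$ by one. This changes the law of $n_k$ by $o(1)$ in total variation. Since $\mathcal D$ is continuous where $M_{00}\ne0$, Eq. (1) holds. ∎

The spherical ensembles are singled out by one condition.

**Corollary 2.** *A closed ensemble with $n^{-1}\sum_{k=1}^nM_{0k}M_{k0}\to0$ in probability is a mixture of constants and spherical ensembles.*

*Proof.* On the nonscalar part, the limit is $g_0^*P^2g_0$. So $P^2=0$ and $\Xi_+=0$. By Eq. (13), we may also condition on $\gamma_+$ in Section VI. By Eq. (12), $M_N-\gamma_+$ is then bi-invariant, and so is $S_N$.

The Möbius maps preserving the atomless law of $M_{00}$ form a compact group. An affine change of $M$ places that group in $PSU(2)$. The two invariances now act on the graph of $M_N$ as the copies of $U(N)\times U(N)$ attached to two different orthogonal splittings of $\mathbb C^2$. These generate $U(2N)$. The graph is therefore uniformly distributed, which means that $M_N\overset d=G_1G_2^{-1}$. ∎

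## Conclusion

Among unitarily invariant complex ensembles defined at every size, the two Lorentzian properties leave only mixtures of constants, spherical ensembles, and chaotic cavities with loss and gain. Hidden leads, uniform absorption and balanced weak loss and gain all arise from Eq. (1), and no other departure from the Lorentzian cavity does, short of the spherical and constant limits. We have not treated the orthogonal and symplectic classes, nor the uniqueness of the mixing measure.

## References

1. A. Abbout and P. Mei, *Level spacing distribution of a Lorentzian matrix at the spectrum edge*, arXiv preprint (November 2012).
2. L. K. Hua, *Harmonic Analysis of Functions of Several Complex Variables in the Classical Domains* (AMS, 1963).
3. P. W. Brouwer, Phys. Rev. B **51**, 16878 (1995).
4. F. B. Knight, Proc. Amer. Math. Soc. **55**, 130 (1976).
5. P. C. B. Phillips, Cowles Foundation Discussion Paper 887 (1988); S. Kato and P. McCullagh, arXiv:1402.1905.
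6. A. Borodin and G. Olshanski, Commun. Math. Phys. **223**, 87 (2001); Yu. A. Neretin, Duke Math. J. **114**, 239 (2002).
7. J. Najnudel and B. Virág, *The bead process for beta ensembles*, arXiv:1904.00848.
8. P. Bourgade and J. Huang, *Loop equations characterize random matrix statistics*, arXiv:2607.07617.
9. T. Assiotis, *Uniqueness for DLR equations of Sine$_\beta$*, arXiv:2609.06832.
10. Y. V. Fyodorov, B. A. Khoruzhenko and H.-J. Sommers, Phys. Rev. Lett. **79**, 557 (1997); Y. V. Fyodorov and H.-J. Sommers, J. Phys. A **36**, 3303 (2003).
11. C. W. J. Beenakker and P. W. Brouwer, Physica E **9**, 463 (2001); D. V. Savin and H.-J. Sommers, Phys. Rev. E **69**, 035201 (2004).
12. Y. V. Fyodorov and D. V. Savin, arXiv:2606.10957.
13. M. Krishnapur, Ann. Probab. **37**, 314 (2009).
14. S. Kotani, in *Stochastic Analysis* (North-Holland, 1984), p. 225.
15. A. Carbery and J. Wright, Math. Res. Lett. **8**, 233 (2001).
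16. Y. V. Fyodorov and B. A. Khoruzhenko, Commun. Math. Phys. **273**, 561 (2007).
17. M. Fradelizi, Arch. Math. **69**, 515 (1997).
18. D. Pickrell, Pacific J. Math. **150**, 139 (1991); G. Olshanski and A. Vershik, Amer. Math. Soc. Transl. Ser. 2 **175**, 137 (1996).
19. M. Rudelson and R. Vershynin, Electron. Commun. Probab. **18**, no. 82 (2013).
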